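# How Much Can the Shift in GraphNorm Precondition Aggregation? Tight Bounds for Trees and Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2021) attribute the fast training of InstanceNorm and GraphNorm to mean subtraction, which preconditions the aggregation matrix of a graph neural network. Their interlacing theorem gives the direction of this effect but not its size. We determine the largest possible size on trees and planar graphs. For one GIN aggregation with a fixed positive self-weight, the shift reduces the spectral norm of an $n$-node tree by a fraction of at most $(2\pi^2+o(1))(\log\log n/\log n)^2$. The bound is $O(1/\log n)$ for planar graphs, and $O(1/\log^2 n)$ for planar graphs of bounded degree. Each bound is attained for infinitely many $n$, including the constant $2\pi^2$. We also give tight bounds on the additive improvement in the convergence rate of a linear model with one-hot node features. On bounded-degree planar graphs, $\Omega(\log^2 n)$ linear layers with shift parameters in $[0,2]$ are needed to halve the norm. On any bounded-degree graph, a constant one-layer gain requires an expander of linear size.

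## 1 Introduction

Normalization layers are a standard part of Graph Neural Networks (GNNs). GraphNorm (Cai et al., 2021) comes with a spectral explanation. Subtracting the mean over the nodes replaces the aggregation matrix $Q$ by $QN$, where $N$ is a projection, and the singular values of $QN$ interlace those of $Q$. Cai et al. argue that gradient descent on a linear model therefore converges faster, and they suggest that the effect accumulates over layers. They leave the spectrum under a learnable shift as an open question.

Interlacing allows both a large improvement and a negligible one. On a good regular expander, the shift removes an isolated top eigenvalue. Many graphs in GNN benchmarks, however, are irregular and close to planar. This raises the question: *how much can the shift precondition such graphs?*

We measure the *norm gain* $g$, which is the fraction by which the spectral norm falls, and the *rate gain* $r$, which is the amount by which the contraction factor of gradient descent falls. Table 1 summarizes the answer.

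| Graphs on $n$ nodes | Largest norm gain | Largest rate gain |
|---|---|---|
| Trees or planar graphs of bounded degree | $\Theta(1/\log^2 n)$ | $\Theta(1/\log^2 n)$ |
| All trees | $(2\pi^2+o(1))\left(\frac{\log\log n}{\log n}\right)^2$ | $\Theta\left(\left(\frac{\log\log n}{\log n}\right)^2\right)$ |
| All planar graphs | $\Theta(1/\log n)$ | $\Theta\left(\left(\frac{\log\log n}{\log n}\right)^2\right)$ |

**Table 1. Overview** for one GIN aggregation with a fixed self-weight $c>0$. Upper bounds hold for all large $n$, and lower bounds for infinitely many $n$. The examples in the first row have maximum degree $3$ for the norm gain, and a maximum degree depending only on $c$ for the rate gain.

First, we prove the upper bounds. They hold for every value of the learnable shift, and the planar bounds extend to every proper minor-closed class. They do not follow from interlacing, because the two largest singular values of a bounded-degree tree can differ by a constant. To handle unbounded degrees, we show that a graph with sparse subgraphs and a large spectral radius is almost bipartite in the spectral sense.

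Second, we construct graphs that attain every bound. The planar example glues two trees whose depths differ by one. Its long odd cycles give it a norm gain that no tree can match.

The results are asymptotic and concern the aggregation matrix, which is the object of the preconditioning explanation. They do not bound the benefit of centering correlated features or of the scale operation.

### 1.1 Related Work

The closest result is the interlacing theorem of Cai et al. (2021). Yang et al. (2020) relate mean subtraction to the Fiedler vector. Scholkemper et al. (2025) identify the eigenvectors that a fixed or learnable shift can affect, and show that the sum of the corresponding eigenvalues decreases. Wang et al. (2024) and Chen et al. (2026) analyze rank-one corrections on stochastic block models with growing degree. Eliasof et al. (2024) study the cost of normalization in expressive power. We know of no earlier vanishing bound on the gains for GIN that covers all trees or all planar graphs.

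Bounded-degree planar graphs have Laplacian spectral gap $O(1/n)$ (Spielman and Teng, 2007); see Louder and Souto (2012) for bounds in terms of the diameter. On such graphs this gives $g=O(1/n)$ for GCN, and for GIN when the graph is regular. Our examples show that GIN on irregular graphs behaves very differently. Hayes (2006) and Dvořák and Mohar (2010) use edge orientations to bound the largest eigenvalue of sparse graphs, and the latter give layered extremal examples. We use orientations to control the least eigenvalue.

Several of our tools are classical. We use the IMS localization formula (Simon, 1983), with distance cutoffs as in proofs of the Alon–Boppana bound (Nilli, 1991; Friedman, 1993). The computation of the sharp constant is a form of the secular equation for constrained eigenvalues (Golub, 1973). The multi-layer estimate adapts the proof by O'Donnell and Venkateswaran (2022) of the quantum union bound of Gao (2015).

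## 2 Preliminaries

Let $G$ be a simple undirected graph with $n$ nodes and at least one edge. We write $A$ for its adjacency matrix, $\Lambda$ for the spectral radius of $A$, and $\Delta$ for the maximum degree. Since $G$ contains a star with $\Delta$ leaves, $\Delta\le\Lambda^2$. Norms are Euclidean or spectral, and logarithms are natural unless a base is shown.

**Aggregation.** An *aggregation matrix* is a nonzero, symmetric, entrywise nonnegative matrix $Q$ whose off-diagonal entries vanish outside the edges of $G$. GIN (Xu et al., 2019) uses $Q=A+cI$. We fix the self-weight $c=1+\xi>0$, and implied constants may depend on it. GCN (Kipf and Welling, 2017) uses $Q=\hat D^{-1/2}(A+I)\hat D^{-1/2}$, where $\hat D=D+I$ and $D$ is the degree matrix.

**Shift.** Let $N_\alpha=I-\frac{\alpha}{n}\mathbf 1\mathbf 1^\top$ and $N=N_1$. InstanceNorm uses $N$, and GraphNorm learns $\alpha$. Let $\lambda_1\le\dots\le\lambda_n$ be the singular values of $Q$. Let $\mu_1\le\dots\le\mu_{n-1}$ be those of $QN$, omitting the zero in direction $\mathbf 1$. Thus $\mu_1$ and $\mu_{n-1}$ are the extreme values of $\|Qf\|$ over unit vectors $f\perp\mathbf 1$. The interlacing theorem (Cai et al., 2021, Theorem 3.1) states that $\lambda_i\le\mu_i\le\lambda_{i+1}$.

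**Gains.** With the convention $0/0=0$, define
$$
g(Q)=1-\frac{\mu_{n-1}}{\lambda_n},\qquad r(Q)=\frac{\mu_1^2}{\mu_{n-1}^2}-\frac{\lambda_1^2}{\lambda_n^2}.
$$
Both are nonnegative by interlacing.

To interpret them, take the linear models $w^\top XQp$ and $w^\top XQNp$ of Cai et al. on a fixed graph, with $X=I$ and $\mathbb E[pp^\top]=I$. The population square losses have Hessians $Q^2$ and $QNQ$, so the shift raises the largest stable step size by the factor $(1-g)^{-2}$. Suppose that $Q$ is invertible and that each model uses the reciprocal of its Hessian norm as step size. Gradient descent then has contraction factors $1-\lambda_1^2/\lambda_n^2$ and $1-\mu_1^2/\mu_{n-1}^2$, whose difference is $r$.

**Learnable shift.** For every real $\alpha$, the matrix $QN_\alpha$ agrees with $Q$ on $\mathbf 1^\perp$. Its largest singular value is therefore at least $\mu_{n-1}$, and its smallest is at most $\mu_1$. No $\alpha\ne1$ gives a larger gain than $\alpha=1$, so our one-layer upper bounds cover every $\alpha$.

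## 3 Limits of the Shift as a Preconditioner

We first bound the gains on any graph that can be cut into small pieces. We then apply this bound to classes with small separators.

### 3.1 A Constant Gain at Bounded Degree Needs an Expander

Let $0<\delta\le1/2$ and let $h\ge1$ be an integer. Call $G$ *$(\delta,h)$-fragmentable* if it has a node set $S$ such that

- every component of $G-S$ has at most $\delta n$ nodes, and
- at most $\delta n$ nodes are within distance $h$ of $S$.

Put
$$
\gamma=\gamma(\delta,h)=\frac{1}{2(1-\delta)}\Big(\frac{\pi}{2h}+2\sqrt\delta\Big)^2 .
$$

**Theorem 3.1 (Fragmentation Limits Preconditioning).** *Let $Q$ be an aggregation matrix of a $(\delta,h)$-fragmentable graph. Then $g(Q)\le\gamma$ and $r(Q)\le6\gamma$. If also $I+Q/\|Q\|\succeq\beta I$ with $\beta>0$, then for all $\alpha_1,\dots,\alpha_L\in[0,2]$,*
$$
\|QN_{\alpha_1}\cdots QN_{\alpha_L}\|\ge(1-2L\gamma/\beta)\,\|Q\|^L. \tag{1}
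$$

The proof is in Appendix A.1. It cuts an extreme eigenvector into pieces of small support. One piece has almost the same Rayleigh quotient as the eigenvector, and the shift barely changes that piece.

Call a graph an *$\epsilon$-expander* if every set $U$ of at most half its nodes has at least $\epsilon|U|$ neighbors outside $U$.

**Corollary 3.1 (Gain Implies Expansion).** *Let $Q$ be an aggregation matrix of $G$ with $g(Q)\ge t$ or $r(Q)\ge t$, where $0<t\le1$. Then $G$ has an induced $(\Delta+1)^{-C/\sqrt t}$-expander on more than $tn/100$ nodes, where $C$ is an absolute constant.*

The proof is in Appendix A.2.

### 3.2 Small Separators Make the Gains Vanish

Call a subgraph-closed class *separable* if there are $C_0\ge1$ and $\eta\in(0,1]$ with the following property. Every $m$-node member has at most $C_0m$ edges, and has a set of at most $C_0m^{1-\eta}$ nodes whose removal leaves components of at most $2m/3$ nodes.

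Forests are separable with $\eta=1$. Planar graphs (Lipton and Tarjan, 1979) and all proper minor-closed classes (Mader, 1967; Alon et al., 1990) are separable with $\eta=1/2$.

**Theorem 3.2 (Upper Bounds).** *Fix a separable class, and let $G$ be an $n$-node member.*

*(a) Suppose $\Delta$ is bounded by a constant. Then every aggregation matrix has $g,r=O(1/\log^2n)$. For GIN and GCN, and all $\alpha_1,\dots,\alpha_L\in[0,2]$,*
$$
\|QN_{\alpha_1}\cdots QN_{\alpha_L}\|\ge\big(1-O(L/\log^2n)\big)\|Q\|^L .
$$

*(b) For GIN, with no restriction on degrees, $g=O(1/\log n)$ and $r=O((\log\log n/\log n)^2)$.*

*(c) For GIN on forests, $g\le(2\pi^2+o(1))(\log\log n/\log n)^2$.*

Theorem 3.1 weakens as degrees grow. The following lemma covers that regime.

**Lemma 3.1 (Sparse Graphs with Large Spectral Radius Are Almost Bipartite).** *If $G$ has an orientation with all outdegrees at most $k$, and $\Lambda>1$, then the least eigenvalue of $A$ is at most $-\Lambda(1-6k/\log^2\Lambda)$.*

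So when $\Lambda$ is large, $Q$ has a second large singular value, and the shift cannot remove both. The two bounds on $g$ have orders $\log^2\Lambda/\log^2n$ and $1/\log^2\Lambda$, and they meet at $1/\log n$. The proofs are in Appendices A.3 and A.4.

## 4 Graphs on Which the Shift Helps Most

We now show that Theorem 3.2 is tight.

**Theorem 4.1 (Matching Examples).** *Fix $c>0$ and let $Q=A+cI$. Each of the following exists for infinitely many $n$:*

*(a) a tree of maximum degree $3$ with $g=\Omega(1/\log^2n)$;*

*(b) a tree of maximum degree $6\lceil2c\rceil^2+1$ with $Q$ invertible and $r=\Omega(1/\log^2n)$;*

*(c) a connected planar graph with $g=\Omega(1/\log n)$;*

*(d) a tree with $g\ge(2\pi^2-o(1))(\log\log n/\log n)^2$;*

*(e) a tree with $Q$ invertible and $r=\Omega((\log\log n/\log n)^2)$.*

The proof is in Appendices A.5 and A.6. In (a)–(d), the graph has exponentially growing layers. The branching numbers are chosen so that the top eigenvector has comparable mass on every layer. A mean-zero vector that is constant on layers must change sign, and this costs a fraction of order $1/\ell^2$ when there are $\ell$ layers.

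In (c), two trees of depths $2k$ and $2k+1$ share their root and their leaves. They need the same number of leaves and must support the same top eigenvalue. Uneven branching slows the growth of the deeper tree by a constant factor per layer, which compensates for the extra layer when $k$ has order $\log\Lambda$. This example also shows that the order $1/\log^2\Lambda$ in Lemma 3.1 is optimal, even for planar graphs.

**Depth.** Since $\|(QN)^L\|\le(1-g)^L\|Q\|^L$, the trees in (a) halve the norm after $O(\log^2n)$ layers. This matches Theorem 3.2(a). Some restriction on degrees is necessary here. On a star with center $x$, we have $NAN=-2Ne_xe_x^\top N$, so $\|(QN)^2\|/\|Q\|^2=O(n^{-1/2})$.

**Condition numbers.** The bounds on $r$ are additive. With $\kappa=\lambda_n/\lambda_1$, Theorem 3.2(a) gives $\mu_{n-1}/\mu_1=\Omega(\min\{\kappa,\log n\})$. On bounded-degree planar graphs, the shift therefore cannot turn a diverging condition number into a bounded one. An additive bound does not bound the ratio of the two condition numbers, and this ratio diverges in example (e).

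## 5 Conclusion and Future Work

We determined the largest norm and rate gains that the shift can give to a GIN aggregation on trees and planar graphs. All of them vanish as the graph grows, and a learnable shift does not increase them. Two questions remain. The first is the leading constant for planar graphs. The second is whether similar bounds hold for nonlinear networks, where the shift also changes the activation patterns and the feature covariance.

## A Proofs

### A.1 Proof of Theorem 3.1

**Lemma A.1 (Localization).** *Let $G$ be $(\delta,h)$-fragmentable and let $k\in\{1,2\}$. Let $H$ be symmetric, with $H_{xy}=0$ whenever $\operatorname{dist}(x,y)>k$. Suppose that the matrix $(|H_{xy}|)$ has norm at most $1$. Then some unit $f\perp\mathbf 1$ satisfies $f^\top Hf\ge\nu-k^2\gamma$, where $\nu$ is the largest eigenvalue of $H$.*

*Proof.* Let $u$ be a unit eigenvector for $\nu$, and set
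$$
\theta_x=\frac{\pi}{2h}\min\{h,\max\{0,\operatorname{dist}(x,S)-1\}\}.
$$
Let $f_0=u\cos\theta$, with the product taken entrywise. Let $f_1,f_2,\dots$ be the restrictions of $u\sin\theta$ to the components of $G-S$. Each $f_i$ has at most $\delta n$ nonzero entries, and $\sum_i\|f_i\|^2=1$.

Nodes with $\theta>0$ in different components of $G-S$ are at distance at least $4$, so $H$ has no entries between them. Hence
$$
\sum_i f_i^\top Hf_i=\sum_{x,y}H_{xy}u_xu_y\cos(\theta_x-\theta_y)\ge\nu-\frac12\Big(\frac{\pi k}{2h}\Big)^2 .
$$
Put $M=\nu I-H$, so that $0\preceq M\preceq2I$. By averaging, some $b=f_i/\|f_i\|$ has $b^\top Mb\le\frac12(\pi k/2h)^2$. The support bound gives $\|b-Nb\|^2=\langle b,\mathbf 1\rangle^2/n\le\delta$. Therefore $\|Nb\|^2\ge1-\delta$ and
$$
\|M^{1/2}Nb\|\le\frac1{\sqrt2}\Big(\frac{\pi k}{2h}+2\sqrt\delta\Big).
$$
Take $f=Nb/\|Nb\|$. ∎

Scale $Q$ to have norm $1$. By Perron–Frobenius, its largest eigenvalue is $1$. Lemma A.1 with $H=Q$ gives a unit $f\perp\mathbf 1$ with $f^\top(I-Q)f\le\gamma$. Thus $g\le\gamma$ and $1-\mu_{n-1}^2\le2\gamma$. With $H=-Q^2$, the lemma gives $\mu_1^2\le\lambda_1^2+4\gamma$. Hence
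$$
r=\frac{\mu_1^2}{\mu_{n-1}^2}(1-\mu_{n-1}^2)+\mu_1^2-\lambda_1^2\le6\gamma .
$$

For (1), let $x_0=f$ and $x_j=N_{\alpha_j}Qx_{j-1}$. Each $N_{\alpha_j}$ is a symmetric contraction that fixes $f$. Also $I-Q^2\succeq\beta(I-Q)$. Cauchy–Schwarz for the form $I-Q$ gives
$$
\langle f,x_{j-1}-x_j\rangle=f^\top(I-Q)x_{j-1}\le\sqrt{\gamma/\beta}\,\sqrt{\|x_{j-1}\|^2-\|x_j\|^2}.
$$
Put $t=\|x_L\|\le1$. Summing over $j$ and applying Cauchy–Schwarz again,
$$
1-t\le1-\langle f,x_L\rangle\le\sqrt{L\gamma/\beta}\,\sqrt{1-t^2}.
$$
Thus $1-t\le2L\gamma/\beta$. The transpose of the product in (1) maps $f$ to $x_L$, which proves (1). ∎

### A.2 Proof of Corollary 3.1

Take $\delta=t/100$ and $h=\lceil8/\sqrt t\rceil$, so that $6\gamma<t$. Let
$$
\epsilon=\frac{\delta(\Delta+1)^{-h}}{1+\log_2(1/\delta)}.
$$
Then $\epsilon\ge(\Delta+1)^{-C/\sqrt t}$ for an absolute constant $C$.

Suppose that no induced subgraph on more than $\delta n$ nodes is an $\epsilon$-expander. Start with the whole graph as one piece. In any piece with more than $\delta n$ nodes, choose a set $U$ that violates expansion. Move its outside neighbors in the piece to $S$, and replace the piece by $U$ and the remainder. Charge $\epsilon$ to each node of $U$.

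The piece containing a node at least halves whenever that node is charged. So each node is charged at most $1+\log_2(1/\delta)$ times, and at the end $|S|(\Delta+1)^h\le\delta n$. Thus $G$ is $(\delta,h)$-fragmentable, which contradicts Theorem 3.1. ∎

### A.3 Proof of Lemma 3.1

Restrict to a component of spectral radius $\Lambda$, and let $u>0$ be its unit Perron vector. For an oriented edge $x\to y$, the eigenvalue equation gives $u_y\le\Lambda u_x$. Write $u_y=\Lambda u_xe^{-s_{xy}}$ with $s_{xy}\ge0$.

Define the complex unit vector
$$
f_x=u_x\exp(\mathrm i\pi\log u_x/\log\Lambda).
$$
The phase difference along $x\to y$ is $\pi-\pi s_{xy}/\log\Lambda$. Since $2\sum_{x\to y}u_xu_y=\Lambda$,
$$
f^*Af=-2\sum_{x\to y}u_xu_y\cos\frac{\pi s_{xy}}{\log\Lambda}\le-\Lambda+\frac{\pi^2\Lambda}{\log^2\Lambda}\sum_{x\to y}u_x^2\,s_{xy}^2e^{-s_{xy}}.
$$
For $s\ge0$ we have $s^2e^{-s}\le4/e^2$, so the last sum is at most $4k/e^2$. Finally, $4\pi^2/e^2<6$. ∎

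### A.4 Proof of Theorem 3.2

Let $n$ be large and put $\delta=\log^{-3}n$. Recursively remove a separator from every component with more than $\delta n$ nodes. There are $O(\log(1/\delta))$ rounds, and each splits fewer than $1/\delta$ components. The removed set $S$ therefore has at most $n^{1-\eta+o(1)}$ nodes.

At most $|S|(\Delta+1)^h$ nodes lie within distance $h$ of $S$. If $\log(\Delta+1)\le(\log n)^{2/3}$, then $G$ is $(\delta,h)$-fragmentable for an integer $h\ge(\eta-o(1))\log n/\log(\Delta+1)$. Uniformly in this range,
$$
\gamma\le\Big(\frac{\pi^2}{8\eta^2}+o(1)\Big)\frac{\log^2(\Delta+1)}{\log^2n}. \tag{2}
$$

**(a)** Combine (2) with Theorem 3.1. For GIN we may take $\beta=2c/(\Delta+c)$, because $A\succeq-\Lambda I$ and $\Lambda\le\Delta$. For GCN we may take $\beta=2/(\Delta+1)$, because $\|Q\|=1$, $D+A\succeq0$, and $I+Q=\hat D^{-1/2}(D+A+2I)\hat D^{-1/2}$.

**(b)** Repeatedly deleting a node of minimum degree gives an orientation with outdegrees at most $2C_0$. Let $\nu$ be the least eigenvalue of $A$. Interlacing gives $\mu_{n-1}\ge\lambda_{n-1}\ge|\nu|-c$, so
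$$
g\le\frac{\Lambda-|\nu|+2c}{\Lambda}. \tag{3}
$$
If $\log\Lambda\ge\sqrt{\log n}$, then (3) and Lemma 3.1 give $g=O(1/\log n)$. Otherwise (2) and $\Delta\le\Lambda^2$ give the same bound.

If $\Lambda\le\log n$, the bound on $r$ follows from (2). Suppose $\Lambda>\log n$. We have $(n-1)\mu_1^2\le\operatorname{tr}Q^2\le(2C_0+c^2)n$. The bound on $g$ gives $\mu_{n-1}\ge\Lambda/2$. Hence $r\le\mu_1^2/\mu_{n-1}^2=O(1/\log^2n)$.

**(c)** Forests are bipartite, so $|\nu|=\Lambda$. If $\Lambda\ge\log^2n$, then (3) gives $g\le2c/\log^2n$. Otherwise $\Delta\le\log^4n$, and (2) with $\eta=1$ gives the constant $16\cdot\pi^2/8=2\pi^2$. ∎

### A.5 Layered Graphs

Let $P$ be a path or a cycle with $\ell$ edges. A *layered graph* over $P$ has one cell of nodes $V_i$ for each vertex $i$ of $P$, and $V_0$ is a single root. For each edge $e=ij$ of $P$, the edges between $V_i$ and $V_j$ form disjoint stars that cover both cells. These stars have $q_e$ leaves each, and all their centers lie in the same cell. There are no other edges. When $P$ is a path, we start it at $0$ and direct the stars away from the root, which gives a tree with branching numbers $q_e$.

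Call a vector *radial* if it is constant on cells, and *transverse* if it sums to zero on each cell. These two subspaces are orthogonal complements and are invariant under $A$. Transverse vectors have mean zero and vanish at the root. To bound $f^\top Af$, $\|Af\|$ or $\|Qf\|$ on $\mathbf 1^\perp$, it therefore suffices to treat mean-zero radial vectors and transverse vectors separately.

In the orthonormal basis $\mathbf 1_{V_i}/\sqrt{|V_i|}$, the matrix $A$ acts on radial vectors as the matrix $J$ with $J_{ij}=\sqrt{q_{ij}}$ on the edges of $P$. For any $f$, put $\bar f_i=\|f|_{V_i}\|$. The block of $A$ between $V_i$ and $V_j$ has norm $J_{ij}$, so
$$
|f^\top Af|\le\bar f^\top J\bar f,\qquad\|Af\|\le\|J\bar f\|. \tag{4}
$$

We usually specify the graph by a number $\Lambda$ and weights $w_e$ on $P$. Put $m_i=\sum_{e\ni i}w_e$ and
$$
q_{ij}=\frac{\Lambda^2w_{ij}^2}{m_im_j}. \tag{5}
$$
Then $(\sqrt{m_i})_i$ is a positive eigenvector of $J$ with eigenvalue $\Lambda$. Hence $\Lambda$ is the spectral radius of $A$.

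**Lemma A.2.** *Assume (5), with all $w_e\ge1$ and all $m_i\le4$. Let $f\perp\mathbf 1$ be a unit vector.*

*(i) If $P$ is a path, then $f^\top Af\le\Lambda(1-1/(8\ell^2))$.*

*(ii) If $P$ is an odd cycle, then $\|Af\|\le\Lambda(1-1/(32\ell^2))$.*

*Proof.* Consider a path or cycle with $k$ edges and weights satisfying these bounds. Let $\mathcal E(F)=\sum_{e=ij}w_e(F_i-F_j)^2$. If $\min F\le0\le\max F$, then Cauchy–Schwarz gives $F_i^2\le k\,\mathcal E(F)$ for every $i$. Hence
$$
\sum_im_iF_i^2\le8k^2\,\mathcal E(F). \tag{6}
$$

If $f$ is radial, let $a$ be its coordinate vector. If $f$ is transverse, let $a=\bar f$, so that $a_0=0$. In both cases $a$ is a unit vector with $\min a\le0\le\max a$. By (4), it suffices to bound $a^\top Ja$ in (i) and $\|Ja\|$ in (ii).

For (i), put $F_i=a_i/\sqrt{m_i}$. Then $\mathcal E(F)=1-a^\top Ja/\Lambda$, and (6) applies with $k=\ell$.

For (ii), let $b$ be any unit vector. The bipartite double cover of $P$ is a single cycle of length $2\ell$. Define $F$ to be $a_i/\sqrt{m_i}$ on one side and $b_i/\sqrt{m_i}$ on the other. The left side of (6) equals $2$, and $\mathcal E(F)=2-2b^\top Ja/\Lambda$. Apply (6) with $k=2\ell$ and maximize over $b$. ∎

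### A.6 Proof of Theorem 4.1

**(a) Trees of maximum degree three.** Take a path with $\ell\equiv3\pmod 4$ and $\ell\ge7$. Use $\Lambda=\sqrt6$ and the weights
$$
2,2,1,1,\;2,2,1,1,\;\dots,\;2,2,1.
$$
By (5), the branching numbers are $3,2,1,1,\;2,2,1,1,\;\dots,\;2,2,2$. The tree has maximum degree $3$, and $\log n=\Theta(\ell)$. Now
$$
\lambda_n^2I-Q^2=(\Lambda I-A)(\Lambda I+A+2cI)\succeq2c(\Lambda I-A).
$$
Lemma A.2(i) therefore gives
$$
\mu_{n-1}^2\le\lambda_n^2-\frac{c\Lambda}{4\ell^2}. \tag{7}
$$
Hence $g=\Omega(1/\ell^2)$.

**(b) Rate gain at bounded degree.** Let $s=\lceil2c\rceil$ and $\Lambda=3s$. Take a path of odd length $\ell\ge3$ with weights $2,1,2,\dots,1,2$. The first and last branching numbers are $6s^2$. The others are $s^2$ on edges of weight $1$ and $4s^2$ on edges of weight $2$. Again $\log n=\Theta(\ell)$, and (7) holds.

Let $K$ be the number of nodes at even depth. They form a vertex cover, so $\operatorname{rank}A\le2K$. The edges of weight $2$ give $K$ disjoint stars, each with eigenvalues $\pm2s$ or $\pm\sqrt6s$ besides zero. The remaining edges give a matrix of norm $s$. By Weyl's inequality, $A$ has $2K$ eigenvalues of absolute value at least $s$, and by the rank bound all others are zero. Thus $\lambda_1\ge c$, and (7) gives
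$$
r\ge\lambda_1^2(\mu_{n-1}^{-2}-\lambda_n^{-2})=\Omega(1/\ell^2).
$$

**(c) Planar graphs.** For an integer $a\ge3$, put $\Lambda=3\cdot2^{a-1}$ and $k=3a-1$. Let $P$ be the cycle formed by two paths from $0$ to a common endpoint.

- The short path has $2k$ edges, all of weight $1$.
- The long path has $2k+1$ edges with weights $1,t_1,1,t_2,\dots,t_k,1$. Here $a$ of the $t_j$ equal $2$, and the other $2a-1$ equal $3$.

All $m_i$ lie in $\{2,3,4\}$, and $144$ divides $\Lambda^2$. So (5) gives positive integers.

Build a rooted tree from each path, with these branching numbers. Along the short path, $\prod_e\sqrt{q_e}=(\Lambda/2)^{2k}$. Along the long path, this product is
$$
\Big(\frac\Lambda2\Big)^{2k+1}\prod_{j=1}^k\frac{4t_j}{(1+t_j)^2}=\Big(\frac\Lambda2\Big)^{2k}\cdot3\cdot2^{a-2}\Big(\frac89\Big)^a\Big(\frac34\Big)^{2a-1}=\Big(\frac\Lambda2\Big)^{2k}.
$$
Both trees thus have $(\Lambda/2)^{4k}$ leaves.

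Draw one tree above a line and the other below it, and identify their leaves in order along the line. Both roots lie on the outer face, so identifying them preserves planarity. The result is a layered graph over a cycle of odd length $\ell=4k+1$.

We have $(\Lambda/2)^{4k}\le n\le\ell(\Lambda/2)^{4k}$, so $\log n=\Theta(\ell^2)$. By Lemma A.2(ii),
$$
g\ge\frac{\Lambda}{\Lambda+c}\cdot\frac1{32\ell^2}=\Omega(1/\log n).
$$
Interlacing applied to $A$ also shows that its least eigenvalue is at least $-\Lambda(1-1/(32\ell^2))$. Since $\ell=\Theta(\log\Lambda)$, Lemma 3.1 is tight up to its constant.

**(d) The sharp constant for trees.** Take a path with unit weights and $\Lambda=2\sqrt q$, where $q=\lfloor\ell^4/\log\ell\rfloor$ and $\ell\to\infty$. The branching numbers are $2q,q,\dots,q,2q$. Thus $\log n=(4+o(1))\ell\log\ell$, and
$$
\frac1\ell=(4+o(1))\frac{\log\log n}{\log n}.
$$
It suffices to prove $g\ge(1-o(1))\pi^2/(8\ell^2)$. Put $\epsilon=c/(\Lambda+c)$. Then $\epsilon\to0$ and $\epsilon\ell^2\to\infty$.

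*Transverse vectors.* After index $0$ is deleted, $J$ has the positive eigenvector $\sqrt{m_i}\sin(\pi i/2\ell)$, with eigenvalue $\Lambda\cos(\pi/2\ell)$. By the first inequality in (4), this number bounds every transverse eigenvalue of $A$ in absolute value. A unit transverse $f$ therefore has
$$
\|Qf\|/\lambda_n\le1-(1-\epsilon)\big(1-\cos(\pi/2\ell)\big)=1-(1-o(1))\frac{\pi^2}{8\ell^2}.
$$

*Radial vectors.* For $0\le j\le\ell$, let $\phi_j=\pi j/\ell$. The matrix $J$ has eigenvalues $\Lambda\cos\phi_j$, with eigenvectors $\sqrt{m_i}\cos(i\phi_j)$. Their squared norms are $2\ell$ for $j\in\{0,\ell\}$ and $\ell$ otherwise. The corresponding unit vectors $v_j$ on the tree thus satisfy $|v_j|\le\sqrt2\,v_0$ entrywise. If $f=\sum_ja_jv_j$ has mean zero, it follows that
$$
|a_0|\le\sqrt2\sum_{j\ge1}|a_j|. \tag{8}
$$
Moreover, $\|f\|^2-\|Qf\|^2/\lambda_n^2=\sum_jd_ja_j^2$, where
$$
d_j=(1-\epsilon)^2\sin^2\phi_j+2\epsilon(1-\epsilon)(1-\cos\phi_j).
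$$

Fix $b\in(0,1)$ and put $x=(b\pi/2\ell)^2$, so that $\ell^2x<2.5$. For large $\ell$ we have two estimates.

- If $1\le j\le\ell/2$, then $\ell^2d_j\ge3j^2$. For fixed $j$, also $\ell^2d_j\to\pi^2j^2$.
- If $j>\ell/2$, then $\ell^2d_j\ge3(\ell-j)^2+\epsilon\ell^2$.

So $d_j>x$ for all $j\ge1$. We apply dominated convergence to each range, indexing the second by $\ell-j$. The second range contributes zero in the limit, and
$$
\sum_{j=1}^\ell\frac{2x}{d_j-x}\longrightarrow\sum_{j\ge1}\frac{2b^2}{4j^2-b^2}<\sum_{j\ge1}\frac2{4j^2-1}=1.
$$
For large $\ell$, (8) and Cauchy–Schwarz now give $xa_0^2\le\sum_{j\ge1}(d_j-x)a_j^2$. Equivalently, $\|Qf\|^2\le(1-x)\lambda_n^2\|f\|^2$.

Combining the two cases gives $g\ge(b^2-o(1))\pi^2/(8\ell^2)$. Since $b<1$ was arbitrary, the claim follows.

**(e) Rate gain on trees.** Let $k=\ell+1$ be a large multiple of $4$, and put $q=\lceil c^2k^2\rceil$. Take the tree of depth $\ell$ with branching numbers $q_0,q,\dots,q$, where $q_0=\Theta(k)$ is chosen below. Then $\log n=\Theta(k\log k)$ and $\lambda_n=O(k)$. We show that $0<\lambda_1=O(1/k)$ and $\mu_1=\Omega(1)$.

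*Transverse vectors.* A transverse eigenvector vanishes at the root, so it is an eigenvector of the forest obtained by deleting the root. Applying the radial decomposition recursively to this forest shows that its eigenvalues have the form $2\sqrt q\cos(\pi j/(t+1))$ with $1\le j\le t\le\ell$. Each is zero or has absolute value at least $2\sqrt q/k\ge2c$. Thus $\|Qf\|\ge c\|f\|$ for transverse $f$.

*The radial block.* Let $B$ be the restriction of $J+cI$ to the indices $1,\dots,\ell$. Its eigenvalues are $c+2\sqrt q\sin(\pi j/k)$ for integers $|j|<k/2$, and they have absolute value at least $c\max\{1,3|j|\}$. Its unit eigenvectors have entries of size at most $\sqrt{2/k}$. Therefore
$$
\|B^{-1}\|\le1/c,\qquad\max_i\|B^{-1}e_i\|=O(k^{-1/2}). \tag{9}
$$
Let $\phi=\arcsin(c/(2\sqrt q))$, so that $k\phi\to1/2$. Substitution into the three-term recurrence shows that $v=B^{-1}e_1$ has entries
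$$
v_i=-\frac{\sin\big((k-i)(\pi/2+\phi)\big)}{\sqrt q\,\sin(k\phi)}.
$$
All entries are $O(1/k)$. Moreover $|v_\ell|=\Theta(1/k)$, and $v_1=\cos(\ell\phi)/(\sqrt q\sin(k\phi))$ is positive and of order $1/k$.

*The smallest singular value of $Q$.* Choose $q_0=\lfloor c/v_1\rfloor+1=\Theta(k)$. The Schur complement $c-q_0v_1$ of $B$ in $J+cI$ is nonzero and is $O(1/k)$. Hence $Q$ is invertible. The matrix $J+cI$ maps $(1,-\sqrt{q_0}\,v)$ to $(c-q_0v_1,0)$, so $\lambda_1=O(1/k)$.

*Mean-zero radial vectors.* Let $(a_0,a)$ be the coordinates of such a vector, and let $(y_0,y)$ be its image under $J+cI$. Then
$$
a=B^{-1}y-\sqrt{q_0}\,a_0v. \tag{10}
$$
Let $(z_0,z)$ be the coordinates of $\mathbf 1/\sqrt n$. The cell sizes give $z_\ell\to1$ and $\sum_{i<\ell}z_i=O(1/k)$. By (10), the mean-zero condition reads
$$
a_0\big(\sqrt{q_0}\,\langle z,v\rangle-z_0\big)=\langle B^{-1}z,y\rangle .
$$
The coefficient of $a_0$ has absolute value $\Theta(k^{-1/2})$, and (9) gives $\|B^{-1}z\|=O(k^{-1/2})$. Thus $|a_0|=O(\|y\|)$. Then (9) and (10) give $\|a\|=O(\|y\|)$.

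It follows that $\mu_1=\Omega(1)$, and
$$
r\ge\frac{\mu_1^2-\lambda_1^2}{\lambda_n^2}=\Omega(1/k^2)=\Omega\Big(\Big(\frac{\log\log n}{\log n}\Big)^2\Big).\qquad∎
$$
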